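\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title[Donsker's theorem under optimal weak dependence conditions]{Donsker's theorem under optimal weak dependence conditions on stationary random fields, with an application to cluster functionals}
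\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how fast the non-causal weak dependence coefficients of Doukhan and Louhichi must decay to guarantee the central limit theorem. A centered, square integrable, stationary $\kappa$-dependent field on $\ZZ^d$, $d\geq1$, satisfies the invariance principle over rectangles as soon as $\sum_q q^{d-1}\kappa(q)<\infty$. For $\lambda$- and $\eta$-dependent fields, the same holds under a quantile condition which was known in the causal case for $d=1$. Both conditions are exact: whenever one of them fails, we construct a field with the given rate (and, in the second case, the given law of $|X_0|$) for which the central limit theorem with square-root normalization fails. The main tool is a pathwise inequality which reduces the Lindeberg condition for large blocks to covariances between two separated cubes. As an application, under uniformly summable coefficients and convergence of covariances, we obtain Gaussian limits for Lipschitz cluster functionals on blocks with comparable sides, and for an iso-extremogram estimator.
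\end{abstract}

\maketitle

\section{Introduction}

Statistics of extremes on a lattice are often computed block by block. The observation window is cut into rectangles, the few relevant values in each rectangle are treated as one cluster, and a functional of these clusters is summed. Inference then rests on a central limit theorem (CLT) for a sum of dependent terms. Many simple models are not mixing, so one would like to assume only a decay of covariances of Lipschitz functions. The purpose of this work is to find how much decay is needed.

Let us fix the notation. Let $d\geq1$, $[n]:=\{1,\ldots,n\}$, $\vn=(n_1,\ldots,n_d)$, $[\vn]:=\prod_i[n_i]$ and $N:=n_1\cdots n_d$. We write $\vn\to\infty$ when $\min_i n_i\to\infty$. A \textbf{rectangle} is a product of finite intervals of $\ZZ$, $|A|$ is the cardinality of $A$, and distances in $\ZZ^d$ are taken in the supremum norm $|\cdot|$. For each $\vn$, let $(X_{\vn,t})_{t\in\ZZ^d}$ be a stationary field of normalized observations in a Borel set $E\subseteq\RR^k$. Irrelevant values have been replaced by $0\in E$, and $v_\vn:=\PP(X_{\vn,0}\neq0)>0$. Given side lengths $r_1,\ldots,r_d$, which depend on $\vn$, set $m_i:=\lfloor n_i/r_i\rfloor$ and define the \textbf{blocks}
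\[
Y_{\vn,j}:=\big(X_{\vn,t}:\ (j_i-1)r_i<t_i\leq j_ir_i,\ i\in[d]\big),\qquad j\in\ZZ^d .
\]
As in \cite{DR,Gomez2020}, a \textbf{cluster functional} is a measurable real function $f$ of a block which vanishes on null blocks and depends only on the smallest sub-block containing the non-null entries. We consider the empirical process of these functionals on all sub-windows:
\begin{equation}\label{PE}
Z_\vn(f,t):=\frac1{\sqrt{Nv_\vn}}\sum_{1\leq j_i\leq m_it_i,\ i\in[d]}\big(f(Y_{\vn,j})-\EE f(Y_{\vn,j})\big),\qquad t\in[0,1]^d .
\end{equation}

G\'omez-Garc\'ia \cite{Gomez2020}, extending the dependent Lindeberg lemma of \cite{Bardet} and the time series results of \cite{Gomez2018}, proved a CLT for (\ref{PE}) at $t=(1,\ldots,1)$. Besides a Lindeberg condition and convergence of covariances, it requires $T_\vn\to0$. Here $T_\vn$ is the sum, over the blocks in lexicographic order, of the absolute covariances between a complex exponential of one term and that of the sum of all later terms. He notes that weak dependence with suitable rates should give this condition, and leaves the rates for random fields undetermined. To our knowledge, the right rates have not been found even for ordinary partial sums with $d=1$.

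Recall the coefficients in question \cite{DL,DW}. Let $(X_j)_{j\in\ZZ^d}$ be a real stationary field and $X_A:=(X_j)_{j\in A}$. Lipschitz constants refer to the distance $\sum_j|x_j-y_j|$. The field is \textbf{$\kappa$-}, \textbf{$\eta$-} or \textbf{$\lambda$-dependent} if, for all finite sets $A,B$ at distance at least $q\geq1$ and all $F,G$ bounded by $1$, the quantity $|\Cov(F(X_A),G(X_B))|$ is at most
\begin{equation}\label{WD}
ab\,\kappa(q),\qquad (a+b)\,\eta(q)\qquad\text{or}\qquad (a+b+ab)\,\lambda(q),
\end{equation}
respectively. Here $a=|A|\Lip F$, $b=|B|\Lip G$, and the coefficients are non-increasing and tend to zero. Our positive results use (\ref{WD}) only for rectangles, while our counterexamples satisfy it for all finite sets.

For $d=1$ and $\EE|X_0|^p<\infty$, $p>2$, Doukhan and Wintenberger \cite{DW} proved the invariance principle when $\kappa(q)=O(q^{-\alpha})$ with $\alpha>2+1/(p-2)$, or $\lambda(q)=O(q^{-\alpha})$ with $\alpha>4+2/(p-2)$. Much weaker rates are known under assumptions of a different kind. Causal coefficients \cite{DD} and their lexicographic analogue \cite{CSS} give bounds that do not grow with the size of one of the two sets, and \cite{Pan} also uses such a bound. Association and its relatives \cite{Newman,BS} give bounds that remain useful for adjacent blocks. The bounds (\ref{WD}) have neither property.

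We prove that the partial sums of a centered, square integrable, stationary field converge to a multiple of the Brownian sheet, in every dimension and for windows with arbitrary side ratios, if
\begin{equation}\label{K}
\sum_{q\geq1}q^{d-1}\kappa(q)<\infty
\end{equation}
or if
\begin{equation}\label{L}
\sum_{q\geq1}q^{d-1}\Psi(\lambda(q))<\infty,\quad\text{where}\quad
\Psi(x):=\inf_{T\geq0}\Big\{Tx+\EE\big[|X_0|(|X_0|-T)_+\big]\Big\}.
\end{equation}
For $d=1$, (\ref{L}) is the condition found by Dedecker and Doukhan \cite{DD} for causal coefficients, the counterpart of the strong mixing condition of \cite{DMR}. Thus causality is not needed. The two thresholds of \cite{DW} become $\alpha>1$, with only two moments, and $\alpha>1+1/(p-2)$. We also show that neither (\ref{K}) nor (\ref{L}) can be weakened, for any rate.

Estimating the $N$ terms of $T_\vn$ one at a time, across a gap of width $q$, gives a total of order $N\kappa(q)$. When (\ref{K}) barely holds, this is small only if $q$ is almost the size of the window. We therefore apply the Lindeberg method to a bounded number of macroscopic slabs. The difficulty is then to verify the Lindeberg condition for these slabs with no moment of order above two. We do so by a pathwise inequality: a large sum comes either from a single large term or from two separated cubes which are both large. The idea of controlling a maximum through two simultaneously large increments goes back to Chentsov, Billingsley \cite[\S12]{Bill} and Bickel and Wichura \cite{BW}. Those criteria use adjacent increments and a gain of a power of their size. Ours uses separated cubes and needs only summability over the scales.

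Section \ref{Res} contains this inequality and a general functional CLT for arrays. Section \ref{Opt} proves that (\ref{K}) and (\ref{L}) are sufficient and optimal. Section \ref{App} returns to the process (\ref{PE}) and to the iso-extremogram.

\section{Results}\label{Res}

We begin with two lemmas which require neither stationarity nor asymptotics. Let $D\subset\NN^d$ be a rectangle and $(\xi_j)_{j\in D}$ a real array. For a rectangle $A\subseteq D$, put
\[
S(A):=\sum_{j\in A}\xi_j,\qquad M(A):=\max\{|S(R)|:\ R\subseteq A\text{ a rectangle}\},\qquad M(\emptyset):=0.
\]
The maximum $M(A)$ is a $1$-Lipschitz function of $\xi_A$. If $A$ is partitioned into rectangles $A_i$, then $M(A)\leq\sum_iM(A_i)$.

The \textbf{cube of level} $l\geq0$ and index $a\in\ZZ^d$ is $\ZZ^d\cap\prod_i(2^la_i,2^l(a_i+1)]$. Let $\mathcal P_l$ be the set of ordered pairs of cubes of level $l$ whose indices satisfy $2\leq|a-a'|\leq5$. Two such cubes are at distance greater than $2^l$, and each cube has at most $11^d$ partners.

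\begin{lem}[Pathwise inequality]\label{lem1}
Let $A\subseteq D$ be a rectangle with sides at most $2^L$, where $L\geq0$ is an integer. Let $l_0\geq0$ be an integer, $b_{l_0}:=(3\cdot2^{l_0})^d$, $z\geq0$ and $\theta_l\geq0$. For a cube $I$ of level $l$, set $h_I:=(M(A\cap I)-\theta_l)_+$. Then
\[
\Big(M(A)-z-6^d\sum_{l=l_0}^{L-1}\theta_l\Big)_+^2\leq\sum_{j\in A}\big(b_{l_0}|\xi_j|-z\big)_+^2+2\cdot6^d\sum_{l=l_0}^{L-1}\ \sum_{(I,I')\in\mathcal P_l}h_Ih_{I'} .
\]
\end{lem}

\pf If $L\leq l_0$, then $M(A)\leq b_{l_0}\max_{j\in A}|\xi_j|$ and the claim is clear. Otherwise we construct nested boxes $B_L\supseteq\cdots\supseteq B_{l_0}$, where $B_l$ is made of cubes of level $l$, at most three in each direction.

Let $B_L$ be the union of the cubes of level $L$ that meet $A$. Given $B_{l+1}$, split it into cubes of level $l$. There are at most six in each direction. Choose among them a cube $I_l$ maximizing $M(A\cap I)$, and let $B_l$ be the union of those whose index is within distance $1$ of the index of $I_l$. Every discarded cube $I'$ satisfies $(I_l,I')\in\mathcal P_l$. With $H_l:=\sum_{I':(I_l,I')\in\mathcal P_l}h_{I'}$, subadditivity and the choice of $I_l$ give
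\[
M(A\cap B_{l+1})\leq M(A\cap B_l)+6^d\theta_l+H_l,\qquad M(A\cap B_{l+1})\leq6^d(\theta_l+h_{I_l}).
\]
Put $y_l:=\big(M(A\cap B_l)-z-6^d\sum_{l_0\leq i<l}\theta_i\big)_+$. These two bounds imply $y_{l+1}\leq y_l+H_l$ and $y_{l+1}\leq6^dh_{I_l}$. Therefore
\[
y_{l+1}^2-y_l^2\leq2y_{l+1}(y_{l+1}-y_l)_+\leq2\cdot6^d\,h_{I_l}H_l .
\]
Sum over $l$. The left side of the lemma is $y_L^2$. Since $B_{l_0}$ has at most $b_{l_0}$ sites, $y_{l_0}\leq\max_{j\in A}(b_{l_0}|\xi_j|-z)_+$, and the claim follows. \epf

Suppose now that the $\xi_j$ are centered and square integrable random variables. Let $\gamma(l)$ be the smallest constant such that
\begin{equation}\label{gamma}
|\Cov(F(\xi_A),G(\xi_B))|\leq\gamma(l)\,(|A|+|B|)
\end{equation}
for all $(I,I')\in\mathcal P_l$, all rectangles $A\subseteq D\cap I$, $B\subseteq D\cap I'$, and all $1$-Lipschitz functions $F,G$. Set
\[
\Gamma(l):=\sum_{i\geq l}\gamma(i),\qquad \beta:=\max_{j\in D}\EE\xi_j^2+\Gamma(0).
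\]
Since $|F(\xi_A)-F(0)|\leq\sum_{j\in A}|\xi_j|$, we always have $\gamma(l)\leq2^{ld}\max_j\EE\xi_j^2$.

\begin{lem}[Maximal and Lindeberg inequalities]\label{lem2}
There is a constant $C$, depending only on $d$, such that for all rectangles $A\subseteq D$, all $x>0$ and all $l_0\geq0$,
\begin{align}
\EE M(A)^2&\leq C\beta|A|,\label{max}\\
\EE(M(A)-x)_+^2&\leq\sum_{j\in A}\EE\Big(b_{l_0}|\xi_j|-\frac x2\Big)_+^2+C\,\Gamma(l_0)|A|+C\,\frac{\beta^2|A|^2}{x^2}.\label{tail}
\end{align}
\end{lem}

\pf All constants in this proof depend only on $d$. Let $\mu^2$ be the maximum of $\EE M(A)^2/|A|$ over the non-empty rectangles $A\subseteq D$. It is finite, and we may assume $\mu>0$.

\emph{Step 1: variances.} If $|j-j'|\geq2$, there is exactly one level $l$ at which the cubes containing $j$ and $j'$ have indices at distance at least $2$, while the cubes of level $l+1$ containing them have indices at distance at most $1$. This property depends only on the two cubes of level $l$, and they form a pair of $\mathcal P_l$. So $\{(j,j')\in\NN^d\times\NN^d:|j-j'|\geq2\}$ is a disjoint union of products $I\times I'$ with $(I,I')\in\bigcup_l\mathcal P_l$. Applying (\ref{gamma}) to $S(R\cap I)$ and $S(R\cap I')$, we obtain for every rectangle $R\subseteq D$
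\begin{equation}\label{var}
\EE S(R)^2\leq\Big(3^d\max_j\EE\xi_j^2+2\cdot11^d\,\Gamma(0)\Big)|R|\leq C_0\beta|R| .
\end{equation}

\emph{Step 2: inequality (\ref{tail}) with $\mu^4$ in place of $\beta^2$.} Use Lemma \ref{lem1} with the smallest admissible $L$, with $z=x/2$, and with
\[
\theta_l=\theta\,2^{-(L-1-l)/4},\qquad\theta=\frac{x}{14\cdot6^d}.
\]
Then $z+6^d\sum_l\theta_l\leq x$. Fix $l\leq L-1$ and write $i=L-1-l$. The longest side of $A$ exceeds $2^{L-1}$, so $|A\cap I|\leq2^{-i}|A|$ for each cube $I$ of level $l$. Moreover,
\[
\EE h_I\leq\theta_l^{-1}\EE M(A\cap I)^2\leq\theta_l^{-1}\mu^2|A\cap I| .
\]
Since $\sum_I|A\cap I|=|A|$, it follows that
\[
\sum_{(I,I')\in\mathcal P_l}\EE h_I\,\EE h_{I'}\leq11^d\,\frac{\mu^4\,2^{-i}|A|^2}{\theta_l^2}=11^d\,\frac{\mu^4|A|^2}{\theta^2}\,2^{-i/2}.
\]
On the other hand, $h_I$ is a $1$-Lipschitz function of $\xi_{A\cap I}$, so that
\[
\sum_{(I,I')\in\mathcal P_l}\Cov(h_I,h_{I'})\leq2\cdot11^d\,\gamma(l)|A| .
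\]
Summing over $l$ proves the claim of this step. In particular, for $l_0=0$,
\begin{equation}\label{tail0}
\EE(M(A)-x)_+^2\leq C_1\big(\beta|A|+\mu^4|A|^2x^{-2}\big).
\end{equation}

\emph{Step 3: $\mu^2\leq C\beta$.} Let $A$ attain the maximum defining $\mu$, and let $K\geq2$ be an integer. Cut each side of $A$ of length greater than $K$ into $K$ intervals whose lengths differ by at most one, and cut the other sides into single points. Call \emph{grid rectangle} a product of unions of consecutive intervals. There are at most $K^{2d}$ of them. Call \emph{slab} a rectangle $H$ obtained from $A$ by replacing one side of length greater than $K$ by one of its intervals. Then $|H|\leq2|A|/K$ and $\sum_H|H|\leq d|A|$.

Trim the two ends of each side of a rectangle $R\subseteq A$ in turn. This partitions $R$ into a grid rectangle, possibly empty, and at most $2d$ rectangles, each contained in a slab. Hence, for every $x>0$,
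\[
M(A)\leq\max_{R\text{ grid}}|S(R)|+2d\,x+2d\Big(\sum_H(M(H)-x)_+^2\Big)^{1/2}.
\]
Take $x=\mu|A|^{1/2}K^{-1/4}$. By (\ref{tail0}), $\sum_H\EE(M(H)-x)_+^2\leq C_1d|A|(\beta+2\mu^2K^{-1/2})$. Taking $L^2$ norms and using (\ref{var}), we get
\[
\mu\leq K^d\sqrt{C_0\beta}+2d\sqrt{C_1d\beta}+2d\big(1+\sqrt{2C_1d}\big)K^{-1/4}\mu .
\]
Choose $K=K(d)$ so that the last term is at most $\mu/2$. This proves (\ref{max}), and Step 2 then gives (\ref{tail}). \epf

We now fix a sequence $\vn\to\infty$. For each $\vn$, let $(\xi_{\vn,j})_{j\in D_\vn}$ be centered $\RR^k$-valued random vectors, where $D_\vn=\prod_i[m_i]$ and $\min_im_i\to\infty$. With $m:=m_1\cdots m_d$, define
\[
Z_\vn(t):=\frac1{\sqrt m}\sum_{1\leq j_i\leq m_it_i,\ i\in[d]}\xi_{\vn,j},\qquad
Z_\vn[\varphi]:=\frac1{\sqrt m}\sum_{j\in D_\vn}\Big\langle\varphi\Big(\frac{j_1}{m_1},\ldots,\frac{j_d}{m_d}\Big),\xi_{\vn,j}\Big\rangle .
\]
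Here $t\in[0,1]^d$, and $\varphi:(0,1]^d\to\RR^k$ is a \textbf{step function}, that is, a finite linear combination of indicators of sets $\prod_i(0,t_i]$. Consider the following assumptions.
\begin{itemize}
\item[\textbf{(Lin)}] $\sup_{\vn,j}\EE\|\xi_{\vn,j}\|^2<\infty$, and $m^{-1}\sum_j\EE\big[\|\xi_{\vn,j}\|^2\1_{\{\|\xi_{\vn,j}\|>\epsilon\sqrt m\}}\big]\to0$ for all $\epsilon>0$.
\item[\textbf{(Cov)}] For some matrix $\Sigma$, $\Cov(Z_\vn(s),Z_\vn(t))\to\Sigma\prod_i(s_i\wedge t_i)$ for all $s,t\in[0,1]^d$.
\item[\textbf{(Pair)}] The coefficients of each of the $k$ coordinate arrays satisfy
\[
\lim_{l\to\infty}\limsup_{\vn\to\infty}\Gamma_\vn(l)=0 .
\]
\item[\textbf{(Fac)}] For some direction $e\in[d]$, $\Cov\big(\exp(\im Z_\vn[\varphi]),\exp(\im Z_\vn[\varphi'])\big)\to0$ whenever $0<a<b<1$ and the step functions $\varphi$, $\varphi'$ vanish outside $\{t_e\leq a\}$ and $\{t_e>b\}$, respectively.
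\end{itemize}
For complex variables, $\Cov(U,V):=\EE UV-\EE U\,\EE V$. Assumption (Fac) is what remains of the condition $T_\vn\to0$: it concerns one covariance, across a macroscopic gap, and has no rate. Denote by $W_\Sigma$ the continuous centered Gaussian process whose covariance is the limit in (Cov). Weak convergence of processes is understood for the uniform norm on $[0,1]^d$.

\begin{thm}[Functional CLT from pairs of cubes]\label{thm1}
Assume (Lin) and (Pair). Then $Z_\vn$ is asymptotically tight and $\sup_t\|Z_\vn(t)\|^2$ is uniformly integrable. If (Cov) also holds, then $Z_\vn$ converges weakly to $W_\Sigma$ if and only if (Fac) holds.
\end{thm}

\pf By (Lin), (Pair) and the bound on $\gamma(l)$ noted before Lemma \ref{lem2}, the constants $\beta$ are bounded. For a product of intervals $H\subseteq(0,1]^d$, let $M_\vn(H)$ be the maximum over the $k$ coordinate arrays of $m^{-1/2}M(\{j:(j_i/m_i)_i\in H\})$. Apply (\ref{tail}) with $x=\epsilon\sqrt m$ and divide by $m$. For fixed $l_0$, the first term tends to zero by (Lin). Letting then $l_0\to\infty$, we obtain
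\begin{equation}\label{key}
\limsup_{\vn\to\infty}\EE(M_\vn(H)-\epsilon)_+^2\leq C\operatorname{vol}(H)^2\epsilon^{-2},
\end{equation}
with $C$ independent of $H$ and $\epsilon$. Taking $H=(0,1]^d$ and $\epsilon\to\infty$ gives the uniform integrability.

For an integer $K\geq2$, consider the $dK$ slabs $H_{i,s}:=\{t:(s-1)/K<t_i\leq s/K\}$, $i\in[d]$, $s\in[K]$. Changing one coordinate at a time, we see that
\[
\sup_{|t-t'|\leq1/K}\|Z_\vn(t)-Z_\vn(t')\|\leq2d\sqrt k\,\max_{i,s}M_\vn(H_{i,s}).
\]
By (\ref{key}), $\limsup_\vn\PP(\max_{i,s}M_\vn(H_{i,s})>2\epsilon)\leq Cd/(K\epsilon^4)$. This proves asymptotic equicontinuity, and hence tightness.

Assume (Cov). Condition (Fac) is necessary because $W_\Sigma$ has independent increments. For sufficiency, fix a step function $\varphi$. By (Cov), $\EE Z_\vn[\varphi]^2\to\|\varphi\|_\Sigma^2:=\int\varphi^T\Sigma\varphi$. It remains to show that $\EE\exp(\im Z_\vn[\varphi])\to\exp(-\|\varphi\|_\Sigma^2/2)$. Constants may now depend on $\varphi$, but not on $K$ or $\epsilon$.

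Let $\varphi_s$ be the restriction of $\varphi$ to $\{(s-1)/K<t_e\leq s/K-K^{-2}\}$, and $U_s:=Z_\vn[\varphi_s]$. By (Cov),
\begin{gather}
\lim_\vn\EE\Big(Z_\vn[\varphi]-\sum_{s=1}^KU_s\Big)^2\leq\frac CK,\qquad\lim_\vn\EE U_s^2\leq\frac CK,\label{g1}\\
\lim_\vn\sum_{s=1}^K\EE U_s^2=\|\varphi\|_\Sigma^2+O(1/K).\label{g2}
\end{gather}
As in the dependent Lindeberg lemma \cite{Bardet,Gomez2020}, telescoping and Taylor's formula give
\begin{multline*}
\Big|\EE e^{\im\sum_sU_s}-e^{-\frac12\sum_s\EE U_s^2}\Big|\leq\sum_{s=2}^K\big|\Cov\big(e^{\im(U_1+\cdots+U_{s-1})},e^{\im U_s}\big)\big|\\
+\sum_{s=1}^K\Big(\EE\big[|U_s|^3\wedge U_s^2\big]+(\EE U_s^2)^2\Big).
\end{multline*}
For fixed $K$, the first sum tends to zero by (Fac). For the second one, note that $|U_s|\leq CM_\vn(H_{e,s})$ and $|u|^3\wedge u^2\leq2\epsilon u^2+4(|u|-\epsilon)_+^2$. By (\ref{key}) and (\ref{g1}), its upper limit is at most $C(\epsilon+K^{-1}\epsilon^{-2}+K^{-1})$. Let $K\to\infty$ and then $\epsilon\to0$, and use (\ref{g1}) and (\ref{g2}). \epf

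Suppose next that each $(\xi_{\vn,j})_{j\in\ZZ^d}$ is stationary. Let $\kappa_\vn(q)$ be the smallest constant such that
\begin{equation}\label{kn}
|\Cov(F(\xi_{\vn,A}),G(\xi_{\vn,B}))|\leq|A||B|\Lip F\Lip G\ \kappa_\vn(q)
\end{equation}
for all rectangles $A,B$ at distance at least $q$ and all Lipschitz $F,G$. It is non-increasing in $q$. We call such coefficients \textbf{uniformly summable} if
\[
\lim_{q_0\to\infty}\limsup_{\vn\to\infty}\sum_{q\geq q_0}q^{d-1}\kappa_\vn(q)=0 .
\]
By monotonicity, this implies $q_\vn^d\kappa_\vn(q_\vn)\to0$ whenever $q_\vn\to\infty$.

\begin{cor}\label{cor}
Let the rows be centered and stationary. Assume (Lin), that the $\kappa_\vn$ are uniformly summable, and that $\Cov(\xi_{\vn,0},\xi_{\vn,h})\to\Sigma_h$ for each $h\in\ZZ^d$. Then $\Sigma:=\sum_h\Sigma_h$ converges absolutely and $Z_\vn$ converges weakly to $W_\Sigma$.
\end{cor}

\pf For $h\neq0$, the entries of $\Cov(\xi_{\vn,0},\xi_{\vn,h})$ are bounded by $\kappa_\vn(|h|)$. The matrix $\Cov(Z_\vn(s),Z_\vn(t))$ is the sum of these covariances with weights in $[0,1]$, and each weight tends to $\prod_i(s_i\wedge t_i)$. This gives the absolute convergence and (Cov). Assumption (Pair) follows from $\gamma_\vn(l)\leq2^{ld}\kappa_\vn(2^l)$ and monotonicity.

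Every subsequence has a further subsequence along which $m_e=\max_im_i$ for a fixed $e$, and it suffices to check (Fac) there. The two exponentials in (Fac) are $Cm^{-1/2}$-Lipschitz functions of the array on two rectangles at distance at least $(b-a)m_e$. Treating real and imaginary parts separately, their covariance is at most
\[
Cm\,\kappa_\vn(\lceil(b-a)m_e\rceil)\leq Cm_e^d\,\kappa_\vn(\lceil(b-a)m_e\rceil)\longrightarrow0 .
\]
Theorem \ref{thm1} applies. \epf

\section{Optimal conditions for weakly dependent random fields}\label{Opt}

In this section $X$ is a real stationary field and $S(A)=\sum_{j\in A}X_j$. The function $\Psi$ in (\ref{L}) is concave and non-decreasing, with $\Psi(0)=0$. Let $Q$ be the non-increasing function on $(0,1)$ which has the law of $|X_0|$ under Lebesgue measure. Then
\begin{equation}\label{Psi}
\Psi\Big(\int_0^uQ\Big)=\int_0^uQ^2,\qquad0\leq u\leq1 .
\end{equation}
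Indeed, $T\int_0^uQ+\int_0^1Q(Q-T)_+\geq\int_0^uQ^2$, with equality for $T=Q(u)$ when $0<u<1$, and for $T=0$ when $u=1$. Formula (\ref{Psi}) is the form in which this function appears in \cite{DD}.

\begin{thm}[Invariance principle]\label{thm2}
Let $(X_j)_{j\in\ZZ^d}$ be centered and stationary, with $\EE X_0^2<\infty$. Suppose that it is $\kappa$-dependent and (\ref{K}) holds, or that it is $\lambda$-dependent and (\ref{L}) holds. Then $\sigma^2:=\sum_h\Cov(X_0,X_h)$ converges absolutely, $\sup_\vn N^{-1}\EE M([\vn])^2<\infty$, and
\[
\Big(N^{-1/2}\sum_{1\leq j_i\leq n_it_i,\ i\in[d]}X_j\Big)_{t\in[0,1]^d}\ \overset{\mathcal D}{\underset{\vn\to\infty}{\longrightarrow}}\ \sigma W,
\]
where $W$ is the standard Brownian sheet.
\end{thm}

\pf The $\kappa$-bound in (\ref{WD}) is homogeneous in $F$ and $G$, so truncation extends it to all Lipschitz functions. The first case therefore follows from (\ref{max}) and Corollary \ref{cor}, with $\xi_{\vn,j}=X_j$ and $m_i=n_i$.

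We reduce the second case to the first by showing that $X$ is $\kappa$-dependent with
\begin{equation}\label{red}
\kappa(q)=\lambda(q)+4\Psi(\lambda(q)).
\end{equation}
This suffices: unless $X_0=0$ a.s., we have $\Psi(1)>0$ and $\Psi(x)\geq x\Psi(1)$ on $[0,1]$, so (\ref{L}) implies (\ref{K}).

Normalize $F$ and $G$ so that $F(0)=G(0)=0$ and $|A|\Lip F=|B|\Lip G=1$. Then
\[
|F(X_A)|\leq U:=\frac1{|A|}\sum_{j\in A}|X_j|,\qquad|G(X_B)|\leq V:=\frac1{|B|}\sum_{j\in B}|X_j| .
\]
For $T>0$, let $F^T:=(-T)\vee(F\wedge T)$, and define $G^T$ likewise. Applying (\ref{WD}) to $F^T/T$ and $G^T/T$ gives $|\Cov(F^T,G^T)|\leq(2T+1)\lambda(q)$.

Put $e_T:=\EE[|X_0|(|X_0|-T)_+]$. We have
\[
(U-T)_+V\leq T(U-T)_++\tfrac12(U-T)_+^2+\tfrac12(V-T)_+^2 .
\]
Each term on the right is a convex function of $U$ or $V$, so Jensen's inequality gives $\EE[(U-T)_+V]\leq e_T$. Also $\EE(U-T)_+\,\EE V\leq\EE(|X_0|-T)_+\,\EE|X_0|\leq e_T$, since non-decreasing functions of $|X_0|$ are non-negatively correlated. Hence $|\Cov(F-F^T,G)|\leq2e_T$, and in the same way $|\Cov(F^T,G-G^T)|\leq2e_T$. Adding the three bounds and minimizing over $T$ yields (\ref{red}). \epf

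\begin{rmk}
An $\eta$-dependent field is $\lambda$-dependent with $\lambda=\eta$. If $X_0$ is bounded, (\ref{L}) holds when $\sum_qq^{d-1}\lambda(q)<\infty$. If $\EE|X_0|^p<\infty$ with $p>2$, then $e_T\leq T^{2-p}\EE|X_0|^p$, so $\Psi(x)=O(x^{(p-2)/(p-1)})$. In that case $\lambda(q)=O(q^{-\alpha})$ with $\alpha>d(p-1)/(p-2)$ is enough.
\end{rmk}

We now prove the converse. For strong mixing, results of this kind are due to Herrndorf \cite{Herr}, Doukhan, Massart and Rio \cite{DMR} and Bradley \cite{Bradley}. Our first example hides variance in rare events, as in \cite{Herr}, and is a sum of independent linear fields, like the examples of \cite{LMV}. The second is a version of Matheron's dead leaves model.

\begin{thm}[Optimality]\label{thm3}
Let $d\geq1$.
\begin{enumerate}
\item Let $\kappa$ be a non-increasing sequence tending to zero for which (\ref{K}) fails. There is a centered, square integrable, stationary $\kappa$-dependent field such that $N^{-1}\Var S([\vn])\to1$, but $N^{-1/2}S([\vn])\to0$ in probability along a sequence of cubes.
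\item Consider a law on $[0,\infty)$ with finite second moment and a non-increasing sequence $\lambda$ tending to zero for which (\ref{L}) fails. There is a centered stationary field, $\eta$-dependent with $\eta=\lambda$, such that $|X_0|$ has this law and $n^{-d/2}S([n]^d)$ is not tight.
\end{enumerate}
\end{thm}

\pf (1) Put $\Delta_l:=\kappa(2^l)-\kappa(2^{l+1})$. Since $\sum_l2^{ld}\kappa(2^l)\leq2\sum_l2^{ld}\Delta_l$, the last series diverges. We can thus choose $0\leq\epsilon_l\leq2^{ld}\Delta_l/8$, $l\geq1$, with $\epsilon_l\to0$ and $\sum_l\epsilon_l=\infty$. Set $\epsilon_0:=1$, $\omega_0:=0$ and $\omega_l:=\epsilon_1+\cdots+\epsilon_l$. For integers $g,l\geq0$, define
\[
s_g(l):=\cos(\omega_l-g\pi/2)\,\1_{\{|\omega_l-g\pi/2|\leq\pi/2\}},\qquad c_{g,l}:=s_g(l)-s_g(l-1),
\]
with $s_g(-1):=0$. For each $g$, only finitely many $c_{g,l}$ are non-zero, and
\[
\sum_gs_g(l)^2=1,\qquad\sum_g|c_{g,l}|\leq2\epsilon_l,\qquad\sum_l|c_{g,l}|\leq2,\qquad\sum_lc_{g,l}=0 .
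\]
Let $w_l$ be the uniform probability on $\{0,\ldots,2^l-1\}^d$, and put
\[
a_g:=\sum_lc_{g,l}w_l,\qquad X_j^{(g)}:=\sum_{i\in\ZZ^d}a_g(j-i)\zeta_{g,i},\qquad X_j:=\sum_{g\geq0}X_j^{(g)} .
\]
The $\zeta_{g,i}$ are independent, equal to $\pm p_g^{-1/2}$ with probability $p_g/2$ each, and zero otherwise. The numbers $p_g\in(0,1]$ will be chosen last. They do not affect covariances.

Consider $\phi(x):=\sum_g|\widehat a_g(x)|^2$ on $[-\pi,\pi]^d$. We have $|\widehat w_l(x)-1|\leq d2^l|x|$ and $|\widehat w_l(x)|\leq\pi/(2^l|x|)$. So, for $\pi2^{-J-1}<|x|\leq\pi2^{-J}$,
\[
\sum_g|\widehat a_g(x)-s_g(J)|\leq C\sum_l\epsilon_l2^{-|l-J|},
\]
and the right side tends to zero as $J\to\infty$. Hence $\phi$ is bounded and $\phi(x)\to1$ as $x\to0$. The series defining $X_j$ therefore converges in $L^2$, $X$ has spectral density $(2\pi)^{-d}\phi$, and Fej\'er's theorem gives $N^{-1}\Var S([\vn])\to1$.

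To check the dependence, enumerate the $\zeta_{g,i}$ and expand $F(X_A)$ and $G(X_B)$ in martingale differences. The difference of $F(X_A)$ attached to $\zeta_{g,i}$ has $L^2$ norm at most $\Lip F\sum_{j\in A}|a_g(j-i)|$, and likewise for $G(X_B)$. Thus
\[
|\Cov(F(X_A),G(X_B))|\leq\Lip F\Lip G\sum_{j\in A,\,j'\in B}\ \sum_{g,i}|a_g(j-i)|\,|a_g(j'-i)| .
\]
If $|j-j'|\geq q$ and both $j-i$ and $j'-i$ have non-negative coordinates, one of them has norm at least $q$. The inner sum is therefore at most
\[
2\sum_g\|a_g\|_1\sup_{|y|\geq q}|a_g(y)|\leq4\sum_{2^l>q}2^{-ld}\sum_g|c_{g,l}|\leq\sum_{2^l>q}\Delta_l\leq\kappa(q).
\]

Finally, each $a_g$ has finite support and zero sum. So there are increasing integers $n(g)$, $g\geq1$, such that the sum of $X^{(0)}+\cdots+X^{(g-1)}$ over $[n(g)]^d$ has variance at most $n(g)^d/g$. Take $p_0=1$, and for $g\geq1$ take $p_g$ so small that $X^{(g)}$ vanishes on $[n(g)]^d$ with probability at least $1-2^{-g}$. With probability at least $1-2^{1-g}$, all the $X^{(g')}$ with $g'\geq g$ then vanish on $[n(g)]^d$. It follows that $n(g)^{-d/2}S([n(g)]^d)\to0$ in probability.

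\medskip

(2) The given law is not concentrated at $0$, because (\ref{L}) fails. For $u\in(0,1)$, let
\[
L(u):=\min\Big\{q\geq1:\ \lambda(q)\leq4\int_0^uQ\Big\}<\infty .
\]
Then $\{L>q\}=(0,u_q)$, where $\int_0^{u_q}Q\leq\lambda(q)/4$, with equality if $u_q<1$.

Take a Poisson process of points $(i,u,\varepsilon,\tau)\in\ZZ^d\times(0,1)\times\{-1,1\}\times(0,\infty)$. Its intensity is the product of counting measure, $L(u)^{-d}du$, the uniform law and $d\tau$. A point \emph{covers} the cube $i+\{0,\ldots,L(u)-1\}^d$ at time $\tau$. The points covering a given site arrive at rate one, with $u$ uniform. Put $X_j:=\varepsilon Q(u)$ for the first point covering $j$. This field is stationary and centered, and $|X_0|$ has the required law.

Fix $q$, and construct $X'$ in the same way from the points with $L(u)\leq q$ only (take $X'=0$ if $u_q=1$). None of these points covers two sites at distance at least $q$. So $X'_A$ and $X'_B$ are independent when $A$ and $B$ are at distance at least $q$. We have $X'_j=X_j$ unless the first point covering $j$ has $u<u_q$, and in that case $|X'_j|\leq|X_j|$. Hence $\EE|X_j-X'_j|\leq2\int_0^{u_q}Q\leq\lambda(q)/2$. For $F,G$ bounded by $1$, we obtain
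\begin{align*}
|\Cov(F(X_A),G(X_B))|&\leq2\EE|F(X_A)-F(X'_A)|+2\EE|G(X_B)-G(X'_B)|\\
&\leq(|A|\Lip F+|B|\Lip G)\,\lambda(q).
\end{align*}

Let $V_{j,h}:=X_j^2$ if $j$ and $j+h$ have the same first point, and $V_{j,h}:=0$ otherwise. The points covering $0$ or $h$ arrive at rate at most $2$. For a given $u$, there are $L(u)^{2d}$ pairs $(i,h)$ such that the cube at $i$ covers both $0$ and $h$. By (\ref{Psi}), the bound $\Psi\leq\int_0^1Q^2$ and concavity,
\[
\sum_h\EE V_{0,h}\geq\frac12\int_0^1Q^2L^d\geq\frac12\sum_{q\geq1}q^{d-1}\int_0^{u_q}Q^2\geq\frac18\sum_{q\geq1}q^{d-1}\Psi(\lambda(q))=\infty .
\]
Given everything but the signs, $S([n]^d)$ is a Rademacher sum with variance $\Sigma_n^2=\sum_{j,\,j+h\in[n]^d}V_{j,h}$. Each field $(V_{j,h})_j$ is a factor of an i.i.d.\ field, hence ergodic. Applying the ergodic theorem to finitely many $h$ at a time, we see that $n^{-d}\Sigma_n^2\to\infty$ in probability. The Paley--Zygmund inequality gives $\PP(|S([n]^d)|\geq\Sigma_n/2)\geq3/16$, so $n^{-d/2}S([n]^d)$ is not tight. \epf

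\section{Asymptotic behavior of cluster functionals and of the iso-extremogram}\label{App}

We return to the normalized observations $X_{\vn,t}$. Equip $E$ with a measurable metric $\delta\leq1$. Lipschitz constants of measurable functions of these observations now refer to $\sum_t\delta(x_t,y_t)$. A cluster functional is called \textbf{Lipschitz} if its constant is bounded over all block sizes. One may take $\delta(x,y)=\|x-y\|\wedge1$. One may also take the discrete metric $\1_{\{x\neq y\}}$, for which all bounded cluster functionals are Lipschitz, as are all sums $\sum_t\psi(x_t)$ with $\psi$ bounded and $\psi(0)=0$.

Write $r:=r_1\cdots r_d$ and $r_*:=\min_ir_i$, and consider the following conditions.
\begin{itemize}
\item[\textbf{(Bas)}] $r_*\to\infty$, $\max_ir_i=O(r_*)$, $\min_im_i\to\infty$, $rv_\vn=O(1)$ and $Nv_\vn\to\infty$.
\item[\textbf{(Wd)}] There are uniformly summable coefficients $\widetilde\kappa_\vn(q)$, non-increasing in $q$, such that
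\[
|\Cov(F(X_{\vn,A}),G(X_{\vn,B}))|\leq|A||B|\Lip F\Lip G\ v_\vn\widetilde\kappa_\vn(q)
\]
for all rectangles $A,B$ at distance at least $q$ and all Lipschitz $F,G$.
\end{itemize}
Condition (Wd) is the analogue of (\ref{K}) on the scale $v_\vn$ of the relevant events.

\begin{thm}[Functional CLT for cluster functionals]\label{thm4}
Assume (Bas) and (Wd). Let $\mathcal F$ be a class of Lipschitz cluster functionals such that $(rv_\vn)^{-1}\Cov(f(Y_{\vn,0}),g(Y_{\vn,0}))\to c(f,g)$ for all $f,g\in\mathcal F$. Then any finite number of the processes $Z_\vn(f,\cdot)$, $f\in\mathcal F$, converge jointly and weakly to continuous centered Gaussian processes with covariance $c(f,g)\prod_i(s_i\wedge t_i)$.
\end{thm}

Compared with \cite{Gomez2020}, neither $T_\vn\to0$ nor the Lindeberg condition has to be assumed.

\medskip

\pf Fix finitely many functionals, and let $\xi_{\vn,j}$ be the vector of the variables $(rv_\vn)^{-1/2}(f(Y_{\vn,j})-\EE f(Y_{\vn,j}))$. Since $mr/N\to1$, it suffices to verify the assumptions of Corollary \ref{cor}, with $\Sigma_h=0$ for $h\neq0$.

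For a finite set $B$, put $N_B:=\sum_{t\in B}\delta(X_{\vn,t},0)$. By (Wd) for single sites, for large $\vn$,
\begin{equation}\label{count}
\EE N_B\leq|B|v_\vn,\qquad\Var N_B\leq C|B|v_\vn .
\end{equation}
Let $B_0$ be the set of sites of $Y_{\vn,0}$ and $\bar N:=(rv_\vn)^{-1/2}(N_{B_0}-\EE N_{B_0})$. Since $|f(Y_{\vn,0})|\leq CN_{B_0}$ and $rv_\vn=O(1)$, we have $\|\xi_{\vn,0}\|\leq C(|\bar N|+1)$. So the second moments are bounded.

Apply (\ref{tail}) to the variables $v_\vn^{-1/2}(\delta(X_{\vn,t},0)-\EE\delta(X_{\vn,t},0))$ on one block, with $x=\epsilon\sqrt{mr}$. They are bounded by $v_\vn^{-1/2}=o(x)$, so the first term of (\ref{tail}) eventually vanishes. Their variances are at most $1$, and they satisfy (\ref{kn}) with $\widetilde\kappa_\vn$. After division by $r$, we get for large $\vn$
\[
\EE(|\bar N|-\epsilon\sqrt m)_+^2\leq C\sum_{l\geq l_0}2^{ld}\widetilde\kappa_\vn(2^l)+\frac C{\epsilon^2m}.
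\]
Letting $\vn\to\infty$ and then $l_0\to\infty$ proves (Lin).

Blocks whose indices are at distance at least $q\geq2$ are at distance at least $(q-1)r_*$. Hence the coefficients of $\xi_\vn$ satisfy $\kappa_\vn(q)\leq Cr\,\widetilde\kappa_\vn((q-1)r_*)$. As $r=O(r_*^d)$, monotonicity gives
\[
\sum_{q\geq2}q^{d-1}\kappa_\vn(q)\leq C\sum_{q\geq r_*/2}q^{d-1}\widetilde\kappa_\vn(q)\longrightarrow0 .
\]
This proves uniform summability, and $\Sigma_h=0$ for $|h|\geq2$.

Let finally $|h|=1$ and $0<\epsilon<1/4$. Obtain $Y'$ from $Y_{\vn,0}$ by setting to zero the entries within distance $\epsilon r_*$ of the complement of $B_0$. There are at most $2d\epsilon r$ such entries, so (\ref{count}) gives $\EE(f(Y_{\vn,0})-f(Y'))^2\leq C\epsilon rv_\vn$. Moreover,
\[
|\Cov(f(Y'),g(Y_{\vn,h}))|\leq Cr^2v_\vn\widetilde\kappa_\vn(\lceil\epsilon r_*\rceil)=o(rv_\vn).
\]
Thus $\limsup_\vn\|\Cov(\xi_{\vn,0},\xi_{\vn,h})\|\leq C\sqrt\epsilon$, and $\Sigma_h=0$. \epf

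Let now $X$ be a stationary $\RR^k$-valued space-time process on $\ZZ^{d-1}\times\ZZ$, $d\geq2$, and put $X_{\vn,t}:=u_\vn^{-1}X_t\1_{\{\|X_t\|>u_\vn\}}$ for thresholds $u_\vn\to\infty$. Let $E_1,E_2$ be Borel subsets of $\{\|x\|>1\}$. For a pair $h=(h_1,h_2)$ of non-negative integers, let $\mathbb S_h:=\{(s,h_2):s\in\ZZ^{d-1},\ |s|=h_1\}$, and define
\[
U_t:=\1_{\{X_{\vn,t}\in E_1\}},\qquad V_t(h):=\frac{U_t}{|\mathbb S_h|}\sum_{y\in\mathbb S_h}\1_{\{X_{\vn,t+y}\in E_2\}},
\]
\[
\rho_\vn(h):=\frac{\EE V_0(h)}{\EE U_0},\qquad\widehat\rho_\vn(h):=\frac{\sum_{t\in[\vn]}V_t(h)}{\sum_{t\in[\vn]}U_t}.
\]
Under the isotropy condition of \cite{Gomez2020}, $\rho_\vn$ is the pre-asymptotic iso-extremogram, a space-time version of the extremogram of \cite{DM}. The estimator of \cite{Gomez2020} conditions on the spatial centers of the blocks, whereas $\widehat\rho_\vn$ conditions on every site. It uses observations on the window enlarged by the lags.

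\begin{prop}[CLT for the iso-extremogram estimator]
Assume $Nv_\vn\to\infty$, and (Wd) for the discrete metric. Assume that $v_\vn^{-1}$ times the probability of any finite intersection of events $\{X_{\vn,t}\in E_i\}$ converges, and that $\pi_1:=\lim v_\vn^{-1}\EE U_0>0$. Let $\mathcal H$ be a finite set of lags and $\xi_{\vn,t}:=v_\vn^{-1/2}(V_t(h)-\rho_\vn(h)U_t)_{h\in\mathcal H}$. Then
\[
\sqrt{Nv_\vn}\,\big(\widehat\rho_\vn(h)-\rho_\vn(h)\big)_{h\in\mathcal H}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\pi_1^{-2}\Sigma),\qquad\Sigma=\sum_{t\in\ZZ^d}\lim_{\vn\to\infty}\Cov(\xi_{\vn,0},\xi_{\vn,t}).
\]
\end{prop}

\pf The vectors $\xi_{\vn,t}$ are centered, and $\|\xi_{\vn,t}\|\leq Cv_\vn^{-1/2}U_t$. This gives (Lin) with $m_i=n_i$. By assumption, $\rho_\vn(h)$ and the covariances at each lag converge. The vector $\xi_{\vn,t}$ depends only on the sites within a fixed distance $h_*$ of $t$. So a $1$-Lipschitz function of $\xi_{\vn,A}$ is a $Cv_\vn^{-1/2}$-Lipschitz function of the observations on the enlarged rectangle, which has at most $C|A|$ sites. Hence $\kappa_\vn(q)\leq C\widetilde\kappa_\vn(q-2h_*)$ for $q>2h_*$, and Corollary \ref{cor} shows that $N^{-1/2}\sum_{t\in[\vn]}\xi_{\vn,t}$ converges in law to $\mathcal N(0,\Sigma)$.

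The vector in the statement is this sum divided by $(Nv_\vn)^{-1}\sum_{t\in[\vn]}U_t$. The mean of the divisor tends to $\pi_1$, and by (Wd) its variance is $O((Nv_\vn)^{-1})$. Slutsky's lemma concludes the proof. \epf

\begin{rmk}
Condition (Wd) can be read off the extremogram for a stationary max-stable field with unit Fr\'echet margins. Such a field is the pointwise maximum of a Poisson process of functions $x=(x_t)$ with some intensity $\nu$, and its extremogram is $\chi(h)=\nu(x_0>1,x_h>1)$. Adding a function $x$ changes $X_{\vn,t}$ only if $x_t>u_\vn$. If adding $x$ changes two bounded Poisson functionals by at most $a(x)$ and $b(x)$, with $a,b\in L^2(\nu)$, their covariance is at most $\int ab\,d\nu$ in absolute value \cite[Chapter 20]{LP}. For the discrete metric, this gives
\[
|\Cov(F(X_{\vn,A}),G(X_{\vn,B}))|\leq\Lip F\Lip G\ u_\vn^{-1}\sum_{t\in A,\,t'\in B}\chi(t'-t).
\]
Since $u_\vn v_\vn\to1$, (Wd) holds for all thresholds $u_\vn\to\infty$ as soon as $\sum_qq^{d-1}\sup_{|h|\geq q}\chi(h)<\infty$.
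\end{rmk}

\begin{thebibliography}{99}

\bibitem{Bardet} J.-M. Bardet, P. Doukhan, G. Lang and N. Ragache. Dependent Lindeberg central limit theorem and some applications. \emph{ESAIM Probab. Stat.} 12 (2008), 154--172.

\bibitem{BW} P. J. Bickel and M. J. Wichura. Convergence criteria for multiparameter stochastic processes and some applications. \emph{Ann. Math. Statist.} 42 (1971), 1656--1670.

\bibitem{Bill} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem{Bradley} R. C. Bradley. On quantiles and the central limit question for strongly mixing sequences. \emph{J. Theoret. Probab.} 10 (1997), 507--555.

\bibitem{BS} A. Bulinski and A. Shashkin. \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific, 2007.

\bibitem{CSS} I. V. Curato, R. Stelzer and B. Str\"oh. Central limit theorems for stationary random fields under weak dependence with application to ambit and mixed moving average fields. \emph{Ann. Appl. Probab.} 32 (2022), 1814--1861.

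\bibitem{DM} R. A. Davis and T. Mikosch. The extremogram: a correlogram for extreme events. \emph{Bernoulli} 15 (2009), 977--1009.

\bibitem{DD} J. Dedecker and P. Doukhan. A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106 (2003), 63--80.

\bibitem{DL} P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.} 84 (1999), 313--342.

\bibitem{DMR} P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 63--82.

\bibitem{DW} P. Doukhan and O. Wintenberger. An invariance principle for weakly dependent stationary general models. \emph{Probab. Math. Statist.} 27 (2007), 45--73.

\bibitem{DR} H. Drees and H. Rootz\'en. Limit theorems for empirical processes of cluster functionals. \emph{Ann. Statist.} 38 (2010), 2145--2186.

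\bibitem{Gomez2018} J. G. G\'omez. Dependent Lindeberg CLT -- finite dimensional for empirical processes of cluster functionals. arXiv:1404.4989.

\bibitem{Gomez2020} J. G. G\'omez-Garc\'ia. A dependent Lindeberg central limit theorem for cluster functionals on stationary random fields. arXiv:2003.03280.

\bibitem{Herr} N. Herrndorf. Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11 (1983), 809--813.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LMV} H.-M. Lin, F. Merlev\`ede and D. Voln\'y. On the central limit theorem for stationary random fields under $L^1$-projective condition. arXiv:2201.06798.

\bibitem{Newman} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74 (1980), 119--128.

\bibitem{Pan} Y. Pan and J. Pan. Asymptotic theory and inference for non-stationary and non-mixing triangular arrays of random fields. arXiv:2408.07429.

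\end{thebibliography}

\end{document}
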